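# The Limits of Efficient Certificates for Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate against data poisoning bounds the loss that any attacker can inflict on a learner. For linear classifiers behind a fixed outlier filter, Steinhardt, Koh and Liang (2017) gave an efficient minimax certificate, which can lie far above the true worst case. We determine how much of this slack an efficient algorithm can remove. For a class of Lipschitz convex losses that includes the hinge and logistic losses, we sharpen the certificate using the Fitzpatrick function. This lowers the bound for logistic regression and leaves it unchanged for SVMs. Unless P = NP, no polynomial-time certificate has a better worst-case approximation guarantee over general fixed filters: every gap between the sharpened bound and the truth becomes an NP-hard gap of the same size. For SVMs, hardness persists under the oracle sphere and slab defense, where it is NP-hard to tell whether 3% poisoned data can force 49% error or cannot even cause 0.1%. Finally, we consider random data with overlapping classes, $d$ irrelevant Gaussian features, $d\ll n\le d^{2-\gamma}$ samples and a large norm bound. If planted sparse vectors are hard to detect, no efficient certificate improves on the sharpened bound by a constant with high probability.

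## 1 Introduction

A learner that accepts data from the public can be steered by whoever contributes that data (Biggio et al., 2012). Testing a defense against known attacks says little about unknown ones, so one would like a *certificate*: a number that provably bounds the loss under every attack.

Steinhardt et al. (2017) gave such a certificate for defenders that filter out anomalous points and then minimize a convex loss. Their central step replaces the loss on the clean data by the loss on the clean and poisoned data together. This turns a bilevel problem into a convex minimax problem, which they solve to near optimality. The step is lossy, however. If the learner simply declines to fit the poisoned points, the certificate is large although no harm is done. Their discussion points to the bilevel problem as the natural way to do better.

Can an efficient algorithm do better? Hardness of exact bilevel optimization would not settle this, since it leaves room for much tighter relaxations. In this paper, we answer the question for fixed filters and a class of Lipschitz margin losses. One improvement is possible, which is to charge poisoned points a smaller function than the loss (Section 3). For SVMs it changes nothing. We then prove three lower bounds.

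The first concerns SVMs with the oracle sphere and slab defense (Theorem 1). At any constant poisoning rate, it is NP-hard to distinguish datasets on which an attack attains the minimax bound from datasets on which every attack leaves the loss near zero.

The second covers all the losses in our class, for general fixed filters (Theorem 2). Any single instance on which the sharpened bound is loose yields an NP-hard problem with the same gap. Hence, unless P = NP, the sharpened bound meets every approximation guarantee that a polynomial-time certificate can meet. For SVMs we compute the best guarantee exactly. On instances whose loss stays below $a\le1$ at poisoning rate $\epsilon'$, the smallest bound that can always be certified at a rate $\epsilon\le\epsilon'$ is
$$\epsilon+\frac{\epsilon}{\epsilon'}+\Big(1-\frac{\epsilon}{\epsilon'}\Big)a .$$

The third concerns typical data (Theorem 3). Take any distribution with overlapping classes and finite variance, add $d$ irrelevant Gaussian features, and let the norm bound be a large constant. A certificate that improves on the sharpened bound would detect a sparse vector planted in a random subspace, which is believed to be hard with $n\le d^{2-\gamma}$ samples. This applies to SVMs on two spherical Gaussians. There, at small poisoning rates, the bound overstates the excess loss by a factor of at least $2-o(1)$.

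## 2 Problem Setting

We consider linear classifiers $\theta$ in the Euclidean ball $\Theta$ of radius $\rho$. A labeled point $(x,y)$ with $y=\pm1$ matters only through $z=yx$, and its loss is $\phi(\langle\theta,z\rangle)$. Throughout, $\phi$ is convex, non-increasing and 1-Lipschitz, with $\phi(m)\ge -m$ and $\phi(m)\to0$ as $m\to\infty$. Examples are the hinge loss $(1-m)_+$ and the logistic loss $\log(1+e^{-m})$. Writing $m_-=\max(-m,0)$, we have
$$m_-\le\phi(m)\le\phi(0)+m_- . \tag{1}$$

An *instance* consists of $n$ clean points $\mathcal D_c$, the radius $\rho$, and a nonempty compact set $\mathcal F$ of points $z$ that pass the filter. The clean loss is $L(\theta)=\frac1n\sum_{z\in\mathcal D_c}\phi(\langle\theta,z\rangle)$. An *attack* with budget $\epsilon\in(0,1]$ is a measure $\pi$ on $\mathcal F$ of mass at most $\epsilon$. It *induces* the minimizers over $\Theta$ of the poisoned objective
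$$L(\theta)+\int\phi(\langle\theta,z\rangle)\,d\pi(z).$$
The worst-case loss $\mathbf W(\epsilon)$ is the supremum of $L$ over all induced models.

An actual poisoned dataset is an attack that gives mass $1/n$ to each of at most $\epsilon n$ points, with repetitions allowed. It *forces* loss $a$ if every model it induces has $L\ge a$. Our upper bounds hold for $\mathbf W$, and our attacks are actual datasets that force the stated loss. The results therefore do not depend on rounding or tie-breaking.

**Remarks.** As in Steinhardt et al. (2017), we measure the loss on the clean training data, and the defender keeps all clean points. Neither convention is the source of hardness. In Section 4, every clean point we construct passes the filter, and the test distribution may be taken to be the empirical one.

**Example defense.** Given the class centroids $\mu_\pm$ and thresholds $r_y,s_y$, the oracle sphere and slab defense accepts $(x,y)$ when
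$$\|x-\mu_y\|_2\le r_y\quad\text{and}\quad|\langle x-\mu_y,\mu_y-\mu_{-y}\rangle|\le s_y .$$

### 2.1 Certificates

A *certificate* is an algorithm that maps an instance and a budget to a number. It is *sound* if no poisoned dataset within the budget forces a larger loss. The online algorithm of Steinhardt et al. (2017) computes, up to its average regret, the minimax bound
$$\mathbf U(\epsilon)=\min_{\theta\in\Theta}\Big[L(\theta)+\epsilon\max_{z\in\mathcal F}\phi(\langle\theta,z\rangle)\Big].$$

## 3 A Sharper Bound and Its Matching Attack

A poisoned point acts on the learned model through the slope of its loss. This suggests replacing $\phi$ by
$$\psi(m)=\sup\{\alpha(t-m):\ t\in\mathbb R,\ -\alpha\in\partial\phi(t)\},$$
which is the Fitzpatrick (1988) function of $\partial\phi$ evaluated at $(m,0)$. Define
$$\mathbf V(\epsilon)=\min_{\theta\in\Theta}\big[L(\theta)+\epsilon h(\theta)\big],\qquad h(\theta)=\max_{z\in\mathcal F}\psi(\langle\theta,z\rangle).$$

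**Proposition 1.** *We have $0\le\psi\le\phi$, and $\mathbf W(\epsilon)\le\mathbf V(\epsilon)\le\mathbf U(\epsilon)$ on every instance.*

Proofs for this section are in Appendix A. The function $\psi$ is convex, non-increasing and 1-Lipschitz. So $\mathbf V$ is computed in the same way as $\mathbf U$, using only linear optimization over $\mathcal F$.

For the hinge loss, $\psi=\phi$ and $\mathbf V=\mathbf U$. For the logistic loss, $\psi(m)$ is the solution $\omega$ of $\omega e^\omega=e^{-1-m}$, which is strictly smaller than $\phi(m)$. For instance, $\psi(0)\approx0.278$ while $\phi(0)\approx0.693$.

### 3.1 Attacking Through a Rare Feature

Consider a feature that vanishes on most clean points and is large, with either sign, on a few. Giving it weight $t$ adds roughly a constant times $|t|$ to the clean loss. The next lemma shows that one such feature lets the attacker reach $\mathbf V$. It applies to empirical and population losses alike.

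**Lemma 1.** *Fix a clean loss $L_0$, a feasible set $\mathcal F_0$ and a ball $\Theta_0$, with sharpened bound $\mathbf V_0$. For every budget $\epsilon$ and $\delta>0$ there are $\theta_0\in\Theta_0$, $\Gamma\ge0$, and finitely many points $(z_j,\xi_j)\in\mathcal F_0\times\mathbb R$ with weights $\pi_j>0$, such that $\sum_j\pi_j<\epsilon$,*
$$L_0(\theta_0)+\Gamma\ge\mathbf V_0(\epsilon)-\delta,$$
*and $(\theta_0,1)$ minimizes over $\Theta_0\times\mathbb R$ the function*
$$\Phi(\theta,t)=L_0(\theta)+\Gamma|t|+\sum_j\pi_j\,\phi(\langle\theta,z_j\rangle+t\xi_j).$$

Our constructions realize $\Phi$ only approximately. The unused budget absorbs the error.

**Lemma 2.** *Fix finitely many weights $\pi_j>0$ with $\sum_j\pi_j<\epsilon$, and fix $\delta>0$. There are $\zeta>0$ and $n_0$ such that the following holds in every instance with $n\ge n_0$. If $z_j\in\mathcal F$, and $\theta_1\in\Theta$ minimizes $L(\theta)+\sum_j\pi_j\phi(\langle\theta,z_j\rangle)$ to within $\zeta$, then at most $\epsilon n$ poisoned points force loss $L(\theta_1)-\delta$.*

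To output less than $\mathbf V$, a sound certificate must therefore rule out that any linear combination of the features acts as a rare feature. Theorems 2 and 3 show that this is hard.

## 4 Lower Bounds I: Worst-Case Data

We begin with SVMs under the oracle sphere and slab defense.

**Theorem 1.** *Let $\phi$ be the hinge loss. Fix $\delta>0$ and rationals $0<q<p<1$ and $0<\epsilon\le\epsilon'\le1$ with $\epsilon'<\epsilon p/q$. Consider instances in which a fraction $p$ of the labels are positive, the filter is a sphere and slab defense around the exact centroids that accepts every clean point, and*
$$q+\epsilon\le\mathbf U(\epsilon)\le q+\epsilon+\delta .$$
*It is NP-hard to distinguish the following cases:*

- *(attackable) some $\epsilon n$ poisoned points force loss $q+\epsilon-\delta$ and $0/1$-error at least $q$;*
- *(safe) $\mathbf W(\epsilon')\le\delta$.*

Taking $p=1/2$, $q=0.49$ and $\epsilon=\epsilon'=0.03$ gives the example in the abstract, with balanced classes.

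The proof (Appendices B and C) is a reduction from label cover. The negative examples are so far from the origin that no attack can make the learner give up on any of them. This confines the model to a cone of fractional labelings. If a perfect labeling exists, it spreads out the margins of the positive examples, and the attacker pushes a fraction $q$ of the data across the decision boundary. Otherwise every model in the cone gives most positive examples nearly the same margin. The attacker would then have to overcome the whole positive class, which exceeds the budget.

Theorem 1 lets the safe instances withstand a budget $\epsilon'$ larger than $\epsilon$. There is a limit to how much larger (proof in Appendix A).

**Proposition 2.** *For the hinge loss and $\lambda=\epsilon/\epsilon'\le1$, every instance satisfies*
$$\mathbf U(\epsilon)\le\epsilon+\lambda+(1-\lambda)\mathbf W(\epsilon').$$

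Letting $p\to1$ and $q\to\lambda$ in Theorem 1 shows that, unless P = NP, no efficient certificate can reduce the term $\epsilon+\lambda$, even for the sphere and slab defense.

### 4.1 General Losses: Every Gap Is Hard

For general fixed filters, any loose instance can be turned into a hardness result (proof in Appendix D).

**Theorem 2.** *Let $\phi$ be any loss as in Section 2. Fix an instance $I_0$ with rational clean data and radius, feasible set $\mathcal F_0$, and values $\mathbf W_0,\mathbf V_0$. Fix budgets $\epsilon,\epsilon'$ and $\delta>0$. It is NP-hard to distinguish instances in which*

- *(attackable) at most $\epsilon n$ poisoned points force loss $\mathbf V_0(\epsilon)-\delta$;*
- *(safe) $\mathbf W(\epsilon')\le\mathbf W_0(\epsilon')+\delta$.*

*The instances are obtained from $I_0$ by replicating its data, adding features, and adding new clean points that make up at most a $\delta$ fraction of the data. The feasible set is the product of $\mathcal F_0$ with a Euclidean ball in some of the new features, together with the new clean points.*

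Let $\mathcal I$ be the class of rational instances in which $\mathcal F$ is a finite union of bounded sets, each defined by rational linear and convex quadratic inequalities. This class contains the sphere and slab defenses and is closed under the construction of Theorem 2. Say that a certificate has *guarantee* $(a,b)$ if it outputs at most $b$ at budget $\epsilon$ on every instance of $\mathcal I$ with $\mathbf W(\epsilon')<a$.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix rational budgets $\epsilon,\epsilon'$. If a sound polynomial-time certificate has guarantee $(a,b)$, then so does $\mathbf V$. For the hinge loss, with $\lambda=\epsilon/\epsilon'\le1$ and $0<a\le1$, this requires $b\ge\epsilon+\lambda+(1-\lambda)a$, which is the value that $\mathbf U$ achieves.*

## 5 Lower Bounds II: Random Data

The instances above are engineered. We now show that the same barrier appears when the added features are pure noise.

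Let $P_0$ be a distribution on $\mathbb R^{d_0}$ that has finite second moment and can be sampled. Assume that the classes overlap, in the sense that the population loss $L_0(\theta)$ tends to infinity as $\|\theta\|\to\infty$. Fix a nonempty compact $\mathcal F_0$, and let $\mathbf V_0$ be the sharpened bound for $(L_0,\mathcal F_0)$ with no norm constraint.

The clean points are $n$ independent pairs $(z,\xi)$, where $z\sim P_0$ and $\xi\in\mathbb R^d$ is independent of $z$. The filter is any explicitly given compact set with
$$\mathcal F_0\times\{\|\xi\|\le r_d\}\subseteq\mathcal F\subseteq\mathcal F_0\times\mathbb R^d,\qquad r_d\to\infty .$$
We compare two laws for $\xi$:

- *Gaussian:* $\xi\sim N(0,I_d)$.
- *$\beta$-planted:* a uniformly random unit vector $e$ is drawn once. Then $\xi$ is standard Gaussian on $e^\perp$, and independently $\langle\xi,e\rangle$ is $N(0,1/\beta)$ with probability $\beta$ and zero otherwise.

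Distinguishing them is the planted sparse vector problem. As usual for this problem, algorithms take real inputs. Mao and Wein (2021) prove that low-degree methods fail when $\beta d$ exceeds $\sqrt n$ by a polylogarithmic factor. This supports the following conjecture.

**Assumption 1.** *For all constants $\beta,\gamma\in(0,1)$ and $n\le d^{2-\gamma}$, no polynomial-time test distinguishes $n$ Gaussian samples from $n$ $\beta$-planted samples with vanishing error probability.*

**Theorem 3.** *For every budget $\epsilon$ and $\delta>0$ there are $\beta\in(0,1)$ and $\rho_1$ such that, for every fixed $\rho\ge\rho_1$, the following hold with probability $1-o(1)$ as $d\to\infty$ and $n/d\to\infty$:*

1. *With Gaussian features, $\mathbf V(\epsilon)\le\mathbf V_0(\epsilon)+\delta$.*
2. *With $\beta$-planted features, at most $\epsilon n$ poisoned points force loss $\mathbf V_0(\epsilon)-\delta$.*

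*Consequently, if Assumption 1 holds and also $n\le d^{2-\gamma}$, no sound polynomial-time certificate outputs less than $\mathbf V(\epsilon)-2\delta$ with probability $1-o(1)$ on the data with Gaussian features.*

The proof is in Appendix E. The obstacle is computational, because $\mathbf V$ is not tight on such data.

**Proposition 3.** *Let $\bar L(\theta,t)=\mathbb E\,\phi(\langle\theta,z\rangle+tg)$, with $z\sim P_0$ and $g\sim N(0,1)$ independent. Suppose that $\bar L$ is twice differentiable with positive definite Hessian at its minimizer $(\theta^*,0)$. Let $L^*$ be its minimum, and suppose $h^*=\max_{z\in\mathcal F_0}\psi(\langle\theta^*,z\rangle)>0$. For every $\tau>0$, all sufficiently small $\epsilon$ and every fixed $\rho>\|\theta^*\|$, the data with Gaussian features satisfy*
$$\mathbf W(\epsilon)\le L^*+(\tfrac12+\tau)\,\epsilon h^*\qquad\text{and}\qquad\mathbf V(\epsilon)\ge L^*+(1-\tau)\,\epsilon h^*$$
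*with probability $1-o(1)$ as $d\to\infty$ and $n/d\to\infty$.*

**Example: two Gaussians.** Train an SVM on $x\sim N(y\mu,I_{d+1})$, with $\|\mu\|>0$ fixed. Use the oracle sphere of radius $2\sqrt d$ and a slab of the same constant width for both classes. Then $P_0=N(\|\mu\|,1)$ and $\mathcal F_0$ is an interval. The Hessian is $f\cdot\mathrm{diag}((\theta^*)^{-2},1)$, where $f>0$ is the density of $\theta^*z$ at $1$. Also $h^*>0$ whenever the slab admits a point of margin below $1$. Both results therefore apply. For small $\epsilon$, the minimax bound overstates the excess loss by a factor of at least $2-o(1)$. Yet in the regime of Theorem 3, and under Assumption 1, no efficient certificate removes a constant fraction of the difference.

## 6 Related Work

Our starting point is the certificate of Steinhardt et al. (2017). Their duality result shows that $\mathbf U$ is nearly attained by the *combined* loss on clean and poisoned data, whereas we study the clean loss. Constructing attacks from optimality conditions, as in Lemma 1, follows Mei and Zhu (2015) and Koh et al. (2022). Suya et al. (2021) and Lu et al. (2023) bound the budget needed to reach a given target model. Suya et al. (2023) find optimal attacks on one-dimensional Gaussian mixtures and give upper bounds for general distributions. Costa et al. (2026) and Sosnin et al. (2026) certify related threat models by global optimization, without a polynomial running time.

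The hardness results for poisoning that we know of concern other problems. Ding et al. (2021) study the defender's task of removing outliers. Gupta et al. (2025) show that it is NP-hard to find the fewest label flips that change one prediction. We know of no earlier result identifying the best approximation guarantee for an efficient certificate in the present setting.

Several tools are borrowed. The form of Theorem 2, in which a gap for a relaxation becomes a hardness gap, is modeled on Raghavendra (2008), although we need only label cover. Lemma 3 is a variant of the reductions from two-prover games to quadratic programming of Feige and Lovász (1992) and Bellare and Rogaway (1995). The positive class in Theorem 1 is a biased version of the long code of Bellare et al. (1998). Proving certification hard by planting a hidden structure follows Bandeira et al. (2020), and Chen and d'Orsi (2022) use planted sparse vectors in this way for robust regression. Rakotomandimby et al. (2024) use Fitzpatrick functions as training losses, and also obtain the Lambert function in the logistic case.

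## 7 Discussion

For SVMs with fixed filters, passing from the clean loss to the combined loss costs nothing in worst-case guarantees that an efficient algorithm could recover, unless P = NP. For the other losses in our class, replacing $\phi$ by $\psi$ recovers everything that can be recovered in this sense.

These results have limits. In Theorem 1 one class lies at polynomial distance from the origin, and the thresholds are set by the reduction rather than by a quantile of the data. Theorem 2 uses a non-convex feasible set. Theorem 3 has neither feature, but its computational conclusion rests on a conjecture. We have not treated data-dependent filters or losses of superlinear growth.

Theorem 3 also shows where tighter certificates can be found. In the two-Gaussian example, the bound on $\mathbf W$ in Proposition 3 becomes efficiently certifiable once $n$ is a large enough polynomial in $d$ (Appendix E). We leave open whether about $d^2$ samples suffice.

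## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
- M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 1998.
- M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Programming*, 1995.
- B. Biggio, B. Nelson, and P. Laskov. Poisoning attacks against support vector machines. *ICML*, 2012.
- H. Chen and T. d'Orsi. On the well-spread property and its relation to linear regression. *COLT*, 2022.
- C. M. Costa, M. E. Pinheiro, and M. Schmidt. A convex-analytic reformulation for poisoning attacks on logistic regression. arXiv:2611.17143, 2026.
- H. Ding, F. Yang, and J. Huang. Defending SVMs against poisoning attacks: the hardness and DBSCAN approach. *UAI*, 2021.
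- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- U. Feige and L. Lovász. Two-prover one-round proof systems: their power and their problems. *STOC*, 1992.
- S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.
- N. Gupta, S. Prabhu S, S. Chakraborty, and R. Venkatesh. On robustness of linear classifiers to targeted data poisoning. arXiv:2511.12722, 2025.
- P. W. Koh, J. Steinhardt, and P. Liang. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 2022.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Lu, G. Kamath, and Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
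- S. Mei and X. Zhu. Using machine teaching to identify optimal training-set attacks on machine learners. *AAAI*, 2015.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- S. Rakotomandimby, J.-P. Chancelier, M. De Lara, and M. Blondel. Learning with Fitzpatrick losses. arXiv:2405.14574, 2024.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- P. Sosnin, J. Knapp, F. Kennedy, J. Collyer, and C. Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944, 2026.
- J. Steinhardt, P. W. Koh, and P. Liang. Certified defenses for data poisoning attacks. *NIPS*, 2017.
- F. Suya, S. Mahloujifar, A. Suri, D. Evans, and Y. Tian. Model-targeted poisoning attacks with provable convergence. *ICML*, 2021.
- F. Suya, X. Zhang, Y. Tian, and D. Evans. What distributions are robust to indiscriminate poisoning attacks for linear learners? *NeurIPS*, 2023.

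## A Proofs of the Upper Bounds and Attack Lemmas

**Proof of Proposition 1.** Taking $t=m$ gives $\psi\ge0$. The subgradient inequality $\phi(m)\ge\phi(t)+\alpha(t-m)$ gives $\psi\le\phi$.

Let $\pi$ induce $\tilde\theta$. For $\theta\in\Theta$ and $\lambda\in(0,1)$, put $\theta_\lambda=(1-\lambda)\tilde\theta+\lambda\theta$. Let $\tilde m,m,m_\lambda$ be the margins of a point $z\in\mathcal F$ under $\tilde\theta,\theta,\theta_\lambda$. For $-\alpha\in\partial\phi(m_\lambda)$,
$$\phi(m_\lambda)-\phi(\tilde m)\le\alpha(\tilde m-m_\lambda)=\tfrac{\lambda}{1-\lambda}\,\alpha(m_\lambda-m)\le\tfrac{\lambda}{1-\lambda}\,\psi(m).$$
Integrating against $\pi$ and using the optimality of $\tilde\theta$ gives
$$L(\tilde\theta)-L(\theta_\lambda)\le\tfrac{\lambda}{1-\lambda}\,\epsilon h(\theta). \tag{2}$$
By convexity, the left side is at least $\lambda(L(\tilde\theta)-L(\theta))$. Dividing by $\lambda$ and letting $\lambda\to0$ yields $L(\tilde\theta)\le L(\theta)+\epsilon h(\theta)$. ∎

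For the hinge loss, taking $t=1$ and $\alpha\in\{0,1\}$ shows that $\psi=\phi$. For the logistic loss, the maximizer of $(t-m)/(1+e^t)$ satisfies $t-m=1+e^{-t}$. The maximum is then $\omega=e^{-t}$, and $\omega e^\omega=e^{-1-m}$. Since $e^\omega-1\le\omega e^\omega<e^{-m}$, we have $\omega<\phi(m)$.

**Proof of Proposition 2.** By the minimax theorem, the poisoned objective has a saddle point $(\theta',\pi)$ over $\Theta$ and the measures of mass $\epsilon'$ on $\mathcal F$. Then $\pi$ induces $\theta'$, so $L(\theta')\le\mathbf W(\epsilon')$. Also $L(\theta')+\epsilon'h(\theta')=\mathbf U(\epsilon')\le1+\epsilon'$, by comparison with $\theta=0$. Hence
$$\mathbf U(\epsilon)\le(1-\lambda)L(\theta')+\lambda\big(L(\theta')+\epsilon'h(\theta')\big)\le(1-\lambda)\mathbf W(\epsilon')+\lambda+\epsilon .\qquad∎$$

**Proof of Lemma 1.** Let $T$ exceed $|\langle\theta,z\rangle|$ for all $\theta\in\Theta_0$ and $z\in\mathcal F_0$. Define
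$$h_T(\theta)=\max\{\alpha(t-\langle\theta,z\rangle):\ z\in\mathcal F_0,\ |t|\le T,\ -\alpha\in\partial\phi(t)\}.$$
On $\Theta_0$ we have $h_T\ge0$. The omitted terms with $t<-T$ are non-positive. Those with $t>T$ are at most $2\alpha t\le4\phi(T/2)$, because $\phi(t/2)\ge\alpha t/2$. So $h_T\ge h-4\phi(T/2)$. We may therefore choose $T$ large, and $\epsilon_1<\epsilon$ close to $\epsilon$, so that
$$\min_{\Theta_0}\,(L_0+\epsilon_1h_T)\ge\mathbf V_0(\epsilon)-\delta .$$
Let $\theta_0$ attain this minimum, and set $\Gamma=\epsilon_1h_T(\theta_0)$.

The function $h_T$ is a maximum of affine functions over a compact set, so its subdifferential is the convex hull of the slopes of the maximizers. The optimality condition at $\theta_0$ thus gives finitely many maximizers $(z_j,t_j,\alpha_j)$ and weights $\pi_j>0$ summing to $\epsilon_1$, with
$$L_0(\theta)-L_0(\theta_0)\ge\sum_j\pi_j\alpha_j\langle\theta-\theta_0,z_j\rangle\qquad\text{for all }\theta\in\Theta_0 .$$
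Put $\xi_j=t_j-\langle\theta_0,z_j\rangle$. Then $\sum_j\pi_j\alpha_j\xi_j=\Gamma$, so
$$\Gamma|t|-\Gamma\ge\sum_j\pi_j\alpha_j(t-1)\xi_j .$$
The $j$th point has margin $t_j$ at $(\theta_0,1)$, so
$$\phi(\langle\theta,z_j\rangle+t\xi_j)-\phi(t_j)\ge-\alpha_j\big(\langle\theta-\theta_0,z_j\rangle+(t-1)\xi_j\big).$$
Sum the last inequality with weights $\pi_j$ and add the other two. This gives $\Phi(\theta,t)\ge\Phi(\theta_0,1)$. ∎

We write $\Phi^*=\Phi(\theta_0,1)$, and note that $\Phi^*\le\Phi(0,0)\le2\phi(0)$.

**Proof of Lemma 2.** Let $Q(\theta)=\sum_j\pi_j\phi(\langle\theta,z_j\rangle)$ and $K=\epsilon/\sum_j\pi_j>1$. Insert $\lfloor K\pi_jn\rfloor$ copies of each $z_j$. Their contribution to the objective lies between $K'Q$ and $KQ$, where $K'=K-1/(n\min_j\pi_j)$. Take $n$ large enough that $K'>1$.

Let $(a,b)$ be the values of $(L,Q)$ at an induced model, and $(a_1,b_1)$ their values at $\theta_1$. Then
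$$a+b\ge a_1+b_1-\zeta,\qquad a+K'b\le a_1+Kb_1 .$$
Subtracting the second inequality from $K'$ times the first gives
$$(K'-1)(a-a_1)\ge-K'\zeta-(K-K')b_1 .$$
Comparison with $\theta=0$ shows that $b_1\le2\phi(0)+\zeta$. So $a\ge a_1-\delta$ when $\zeta$ is small and $n$ is large. ∎

## B A Hard Pair of Norms

A label cover instance is a bipartite graph $(\mathcal A,\mathcal B,E)$ with a map $\mathrm{pr}_e:[R]\to[R]$ for each edge $e=(u,v)$, where $u\in\mathcal A$ and $v\in\mathcal B$. A labeling $\ell$ satisfies $e$ if $\mathrm{pr}_e(\ell(v))=\ell(u)$. We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

> For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which none satisfies more than an $\eta$ fraction (NO). This holds even when all vertices of $\mathcal A$ have the same degree.

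We take $1/\eta$ to be an integer. Let $N=|\mathcal A|+|\mathcal B|$, and consider vectors $w\in\mathbb R^{NR}$ with one block $w_v\in\mathbb R^R$ per vertex. Let $(P_ew_v)(b)$ be the sum of $w_v(a)$ over all $a$ with $\mathrm{pr}_e(a)=b$. Define a norm and a seminorm by
$$\|w\|_*=\max\Big\{\max_{v\in\mathcal A\cup\mathcal B}\|w_v\|_1,\ \ \frac1\eta\max_{e=(u,v)}\|w_u-P_ew_v\|_1\Big\},\qquad\|w\|_{\mathcal A}^2=\frac1{|\mathcal A|}\sum_{u\in\mathcal A}\|w_u\|_2^2 .$$
Expanding each $\ell_1$ norm over its sign patterns gives $\|w\|_*=\max_{i\le J}\langle a_i,w\rangle$. Here $a_1,\dots,a_J$ is a list of $J=2^R(N+|E|)$ integer vectors that come in opposite pairs.

**Lemma 3.** *In the YES case, the vector $w^*$ whose blocks are the indicator vectors of a satisfying labeling has $\|w^*\|_*=1$. In the NO case, $\|w\|_{\mathcal A}^2\le2\eta\|w\|_*^2$ for every $w$.*

*Proof.* The first claim is immediate. For the second, let $\|w\|_*\le1$. Label the vertices independently, giving $v$ the label $a$ with probability at least $|w_v(a)|$. An edge $e=(u,v)$ is satisfied with probability at least
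$$\sum_a|w_v(a)|\,|w_u(\mathrm{pr}_e(a))|\ \ge\ \langle w_u,P_ew_v\rangle\ \ge\ \|w_u\|_2^2-\eta .$$
Averaging over the edges gives $\eta\ge\|w\|_{\mathcal A}^2-\eta$. ∎

In the next two appendices we describe datasets by rational masses. The masses have a common denominator of polynomial size, so they are realized by polynomially many repeated points.

## C Proof of Theorem 1

**Constants.** Choose a rational $c$ with
$$q/\epsilon<c<p/\epsilon',\qquad\epsilon c\le q+\delta,\qquad q/c\ge\epsilon-\delta .$$
Choose an integer $\rho\ge3+2/c$ such that $p':=\epsilon'c+2/\rho<p$. Put $\beta=q/p$ and $\nu=4\beta/(1-\beta)$. Choose $\eta$ so small that $\kappa:=\rho\sqrt{2\nu\eta}$ satisfies $2\kappa\le\delta\sqrt{1-p'/p}$. Take a label cover instance for this $\eta$, and put $B=J/(1-p)$.

**Data.** The feature space is $\mathbb R\times\mathbb R^{NR}$. We write $z_0$ for the first coordinate of $z$, and write models as $\theta=(s,w/N)$.

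- *Positive class, of mass $p$.* Choose $u\in\mathcal A$ uniformly. Let $f$ vanish outside block $u$. Inside that block its entries are independent, and equal $-2$ with probability $\beta$ and $2\beta/(1-\beta)$ otherwise. They have mean $0$ and variance $\nu$. The point is $x=(1,Nf)$, with margin $s+\langle f,w\rangle$.
- *Negative class, of mass $1-p$.* Choose $i\le J$ uniformly. The point is $x=-B(1,Na_i)$, with margin $B(s+\langle a_i,w\rangle)$.

The centroids are $\mu_+=(1,0)$ and $\mu_-=(-B,0)$. Set both slab thresholds to $(1+B)(1+c)$. The slab then accepts a point when its first coordinate is within $1+c$ of that of its centroid. In particular, every $z\in\mathcal F$ has $z_0\ge-c$.

The slab accepts all clean points, the point $(-c,0)$ with label $+1$, and the point $-cx$ with label $+1$ for each positive example $x$. Take the sphere radii large enough to accept these too.

**The minimax bound.** The model $(1,0)$ has clean loss zero, so $\mathbf U(\epsilon)\le\epsilon(1+c)$. Conversely, by Jensen's inequality every model has $L\ge p(1-s)_+$, and $h\ge(1+cs)_+$. Since $\epsilon c<p$, it follows that $L+\epsilon h\ge\epsilon(1+c)$. Thus $\mathbf U(\epsilon)=\epsilon(1+c)$, which lies in $[q+\epsilon,\,q+\epsilon+\delta]$.

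**YES case.** Let $\ell$ be a satisfying labeling. Let $S$ be the set of positive examples for which the entry of $f$ at label $\ell(u)$ is $-2$. This set has mass $p\beta=q$.

For each $x\in S$, insert $(-cx,+1)$ with $\epsilon/q$ times the mass of $x$. The total mass is $\epsilon$, and after replicating the clean data a constant number of times this is an actual poisoned dataset. A point of $S$ with margin $m$ and its poisoned partner together contribute a positive multiple of
$$(1-m)_++\frac\epsilon q(1+cm)_+ .$$
Since $\epsilon c>q$, this is uniquely minimized at $m=-1/c$.

Now take $s=2+1/c$ and $w=(1+1/c)w^*$. This model has norm at most $3+2/c\le\rho$. It gives margin exactly $-1/c$ to every point of $S$, at least $s\ge1$ to the other positive examples, and at least $B\ge1$ to the negative examples. It thus minimizes every pair's contribution and every remaining term simultaneously, so every induced model does the same. Every induced model therefore misclassifies all of $S$, and has $L=q(1+1/c)\ge q+\epsilon-\delta$.

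**NO case.** Let $\theta=(s,w/N)$ be induced by an attack with budget $\epsilon'$. Move $\theta$ along the segment towards $(\rho,0)\in\Theta$. The margin $m$ of a point $z$ changes at rate $\rho z_0-m$. The initial one-sided derivative of its hinge loss is $m-\rho z_0$ if $m<1$, is $(1-\rho z_0)_+$ if $m=1$, and is zero if $m>1$.

For a poisoned point this derivative is at most $1+\rho c$. A clean point has $\rho z_0\ge1$, so its derivative is at most $(1-\rho z_0)\mathbf 1[m<1]$. By optimality the total derivative is non-negative. Writing $\mathbb E$ for the average over clean points, we obtain
$$\mathbb E\big[z_0\mathbf 1[m<1]\big]\le\epsilon'c+\frac{1+\epsilon'}{\rho}\le p' . \tag{3}$$

A negative example has $z_0=B$ and mass at least $(1-p)/J=1/B$. If one had margin below $1$, the left side of (3) would be at least $1$. So all negative examples have positive margin, and $\|w\|_*<s\le\rho$.

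Within the positive class, the margin has mean $s$ and variance $\nu\|w\|_{\mathcal A}^2$. By Lemma 3, this variance is at most $\kappa^2$. By (3), at least a fraction $1-p'/p$ of the class has margin at least $1$. Chebyshev's inequality then gives $(1-s)_+\le\kappa/\sqrt{1-p'/p}$. Since $(1-m)_+\le(1-s)_++|m-s|$ and the negative examples have zero loss,
$$L(\theta)\le(1-s)_++\kappa\le\delta .\qquad∎$$

## D Proofs of Theorem 2 and Corollary 1

**Constants.** Apply Lemma 1 to $I_0$, and Lemma 2 to the resulting weights, both with accuracy $\delta/3$. Let $C\ge\max_j|\xi_j|$ be a positive integer. Let $\mu<\min(\delta,1)/2$ be a small positive rational, to be fixed below. Constants in $O(\mu)$ depend only on $\phi$, $I_0$ and the output of Lemma 1.

Choose a rational $\Gamma'\in[\Gamma+\mu,\Gamma+2\mu]$, and put $A=\Gamma'/\mu$ and $s_0=\mu/A\le1$. Choose $\eta$ with $C\sqrt{2\eta}\le\Gamma'/4$, and take a label cover instance for this $\eta$. Choose an integer $B$, at most a constant times $J$, with $\mu B/J\ge2A$ and $\phi(Bs_0)\le\mu$. Put $\sigma=(N+1)/(\mu\rho)$.

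**Data.** Add $1+NR$ features, keep the radius $\rho$, and write models as $(\theta,s/\sigma,w/\sigma)$. The clean data consist of:

- the points $(z,0,0)$ for $z$ in the data of $I_0$, with total mass $1-2\mu$;
- a *target* $(0,-\sigma A,0)$, with mass $\mu$;
- *guards* $(0,\sigma B,\sigma Ba_i)$ for $i\le J$, each with mass $\mu/J$.

Let $\Xi$ be the centered ball of radius $C\sigma/\sqrt{|\mathcal A|}$ among vectors supported on the blocks of $\mathcal A$. The feasible set is $\mathcal F_0\times\{0\}\times\Xi$, together with the target and the guards. A point of the product has margin within $C\|w\|_{\mathcal A}$ of $\langle\theta,z\rangle$.

The clean loss is $L=(1-2\mu)L_0(\theta)+G(s,w)$, where
$$G(s,w)=\mu\,\phi(-As)+\frac\mu J\sum_i\phi\big(B(s+\langle a_i,w\rangle)\big).$$
Some guard has $\langle a_i,w\rangle=-\|w\|_*$, so (1) gives $G\ge\Gamma's_++2A(\|w\|_*-s)_+$. Since $A\ge\Gamma'$, this implies
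$$G\ge\Gamma'\|w\|_*\qquad\text{and}\qquad G\ge2As_- . \tag{4}$$

**YES case.** Let $v$ equal $w^*/|\mathcal A|$ on the blocks of $\mathcal A$ and zero elsewhere. Put $t=\langle v,w\rangle$, so that $|t|\le\|w\|_*$. The points $(z_j,0,\sigma\xi_jv)$ are feasible and have margins $\langle\theta,z_j\rangle+t\xi_j$. Give them the weights $\pi_j$. By (4), the poisoned objective is everywhere at least
$$\Phi(\theta,t)-O(\mu)\ge\Phi^*-O(\mu).$$

Consider the model with $\theta=(1-\mu)\theta_0$, $s=1$ and $w=w^*$. It lies in $\Theta$ by the choice of $\sigma$, and it has $t=1$. All guards have non-negative margin, so $\Gamma'\le G\le\Gamma'+2\mu\phi(0)$. Its poisoned objective is therefore $\Phi^*+O(\mu)$, and its clean loss is at least $L_0(\theta_0)+\Gamma-O(\mu)$.

Take $\mu$ small enough, and replicate the data so that $n\ge n_0$. Lemma 2 then gives at most $\epsilon n$ points that force loss $\mathbf V_0(\epsilon)-\delta$.

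**NO case.** Take any attack with budget $\epsilon'$. Let $\tau\le1$ be its mass on the target, and let $\bar\pi$ be the $\mathcal F_0$-marginal of its part on the product set. Then $\bar\pi$ is an attack on $I_0$ with budget $\epsilon'$. Let $H(\theta)$ be its poisoned objective on $I_0$.

We first bound the new poisoned objective from below. The loss on the target is at least $\phi(0)-As_-$, and $As_-\le G/2$ by (4). By Lemma 3 and (4),
$$C\|w\|_{\mathcal A}\le C\sqrt{2\eta}\,\|w\|_*\le G/4 .$$
Poisoned copies of the guards have non-negative loss. The objective at any model is therefore at least
$$H(\theta)+\tau\phi(0)+\tfrac14G(s,w)-O(\mu). \tag{5}$$

Next let $\theta'$ minimize $H$, and consider the model with $\theta=(1-\mu)\theta'$, $s=s_0$ and $w=0$. It lies in $\Theta$. Each guard has loss at most $\mu$, and the target has loss at most $\phi(0)+\mu$. Its objective is thus at most $\min H+\tau\phi(0)+O(\mu)$. Comparing with (5), every induced model satisfies
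$$G(s,w)=O(\mu)\qquad\text{and}\qquad H(\theta)\le\min H+O(\mu).$$

We claim that, for $\mu$ small enough in terms of $I_0$, $\epsilon'$ and $\delta$, the second inequality implies $L_0(\theta)\le\mathbf W_0(\epsilon')+\delta/2$. Otherwise there would be attacks $\bar\pi_k$ on $I_0$, and models $\theta_k$ minimizing their objectives to within $o(1)$, with $L_0(\theta_k)>\mathbf W_0(\epsilon')+\delta/2$. By compactness, along a subsequence $\bar\pi_k$ converges weakly and $\theta_k$ converges. The limiting attack induces the limiting model, which contradicts the definition of $\mathbf W_0$.

For small $\mu$, every induced model therefore has $L\le L_0(\theta)+G\le\mathbf W_0(\epsilon')+\delta$. No condition on $\mu$ involves the label cover instance, so the reduction runs in polynomial time. ∎

**Proof of Corollary 1.** Suppose some $I_0\in\mathcal I$ has $\mathbf W_0(\epsilon')<a$ and $\mathbf V_0(\epsilon)>b$. Apply Theorem 2 with $\delta$ smaller than both differences. The certificate outputs at most $b$ on safe instances by its guarantee, and more than $b$ on attackable instances by soundness. Hence P = NP.

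For the hinge loss, take rationals $0\le a_0<a$ and $0<c<(1-a_0)/\epsilon'$. In one dimension, put mass $a_0$ at $z=0$ and mass $1-a_0$ at $z=1$, with $\mathcal F=[-c,1]$ and $\rho=1$. On $\Theta$ the clean loss has slope $-(1-a_0)$, and an attack with budget $\epsilon'$ adds slope at most $\epsilon'c$. So every such attack induces $\theta=1$, and $\mathbf W(\epsilon')=a_0$. On the other hand,
$$\mathbf V(\epsilon)\ge\min_{|\theta|\le1}\big[L(\theta)+\epsilon(1+c\theta)\big]=a_0+\epsilon(1+c).$$
Letting $c\to(1-a_0)/\epsilon'$ and $a_0\to a$ gives $b\ge\epsilon+\lambda+(1-\lambda)a$. Proposition 2 shows that $\mathbf U$ achieves this value. ∎

## E Proofs for Random Data

Write models as $(\theta,u)\in\mathbb R^{d_0}\times\mathbb R^d$, and let $L_{\rm pop}$ be the population loss. In the planted case we condition on $e$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give, under either law,
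$$\mathbb E\sup_\Theta|L-L_{\rm pop}|\le4\rho\sqrt{\frac{\mathbb E\|z\|^2+d}{n}}\longrightarrow0 . \tag{6}$$
Since $\xi$ is centered and independent of $z$, Jensen's inequality gives $L_{\rm pop}(\theta,u)\ge L_0(\theta)$.

**Proof of Theorem 3.** Choose $\rho_0$ so that $L_0(\theta)>2\phi(0)$ whenever $\|\theta\|>\rho_0$. Since $\mathbf V_0(\epsilon)\le2\phi(0)$, the minimum defining $\mathbf V_0(\epsilon)$ is attained in the ball of radius $\rho_0$. Using that minimizer with $u=0$, and applying (6), proves part 1.

For part 2, apply Lemma 1 on this ball, and then Lemma 2, both with accuracy $\delta/3$. Put $\Gamma'=\Gamma+\beta$ and $\kappa=\mathbb E\langle\xi,e\rangle_-=\sqrt{\beta/(2\pi)}$. Define
$$t=\frac{\kappa}{\Gamma'}\langle u,e\rangle,\qquad u_0=\frac{\Gamma'}{\kappa}\,e,\qquad\rho_1=\rho_0+\frac{\Gamma'}{\kappa}.$$
The points $(z_j,\ \xi_j\kappa e/\Gamma')$ are feasible for large $d$, and have margins $\langle\theta,z_j\rangle+t\xi_j$. Give them the weights $\pi_j$.

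Apply Jensen's inequality to the component of $\xi$ orthogonal to $e$. On the event $\langle\xi,e\rangle\ne0$, use $\phi(m+m')\ge m'_--|m|$. This gives
$$L_{\rm pop}(\theta,u)\ge(1-\beta)L_0(\theta)+\Gamma'|t|-\beta\,\mathbb E|\langle\theta,z\rangle| . \tag{7}$$
When $\|\theta\|\le\rho_0$, the population poisoned objective is therefore at least $\Phi^*-O(\beta)$, with a constant independent of $\rho$ and $d$. When $\|\theta\|>\rho_0$, it is at least $L_0(\theta)>2\phi(0)\ge\Phi^*$.

The model $(\theta_0,u_0)$ lies in $\Theta$ and has $t=1$. By (7) and the inequality $\phi(m+m')\le\phi(m)+m'_-$,
$$L_0(\theta_0)+\Gamma-O(\beta)\le L_{\rm pop}(\theta_0,u_0)\le L_0(\theta_0)+\Gamma+\beta .$$
By (6), with probability $1-o(1)$ this model minimizes the empirical poisoned objective to within $O(\beta)$, and has clean loss at least $\mathbf V_0(\epsilon)-\delta/3-O(\beta)$. For a small enough constant $\beta$, Lemma 2 proves part 2.

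For the last statement, suppose we are given samples $\xi_1,\dots,\xi_n$. Draw $z_1,\dots,z_n$ from $P_0$, run the certificate, and answer "Gaussian" if its output is below $\mathbf V_0(\epsilon)-\delta$. On planted samples the answer is correct with probability $1-o(1)$, by part 2 and soundness. If the certificate outputs less than $\mathbf V(\epsilon)-2\delta$ with probability $1-o(1)$ on Gaussian samples, part 1 shows that the answer is also correct on those. This contradicts Assumption 1. ∎

**Proof of Proposition 3.** Here $L_{\rm pop}(\theta,u)=\bar L(\theta,\|u\|)$. By (6) we may assume $\sup_\Theta|L-L_{\rm pop}|\le\epsilon^2$, and the rest of the proof is deterministic. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $\rho$.

Since $\mathcal F\supseteq\mathcal F_0\times\{0\}$, we have $\mathbf V(\epsilon)\ge\mathbf V_0(\epsilon)-\epsilon^2$. The minimizers defining $\mathbf V_0(\epsilon)$ have $L_0\le L^*+\epsilon h^*$, so they converge to $\theta^*$. By continuity of $h$, it follows that $\mathbf V_0(\epsilon)\ge L^*+(1-o(1))\epsilon h^*$.

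Now let $(\theta,u)$ be an induced model. Put $x=(\theta,\|u\|)$, $x^*=(\theta^*,0)$ and $\Delta=\bar L(x)-L^*$. Proposition 1 gives $\Delta\le\epsilon h^*+2\epsilon^2$, so $x\to x^*$. For fixed $\lambda\in(0,1)$, the second-order expansion at $x^*$ gives
$$\bar L\big(x^*+(1-\lambda)(x-x^*)\big)-L^*=\big((1-\lambda)^2+o(1)\big)\Delta .$$
Apply (2) with comparison model $(\theta^*,0)$ to obtain
$$\big(2\lambda-\lambda^2-o(1)\big)\Delta\le\frac{\lambda}{1-\lambda}\,\epsilon h^*+2\epsilon^2 .$$
Thus $\Delta/(\epsilon h^*)\le1/((2-\lambda)(1-\lambda))+o(1)$. Choosing $\lambda$ small, and using $L\le L^*+\Delta+\epsilon^2$, completes the proof. ∎

**Certifying with more samples.** In the two-Gaussian example, fix $\epsilon$ and $\rho$. Check that the empirical moment tensors of orders up to $k$ are within $1/k$ of their population values in Frobenius norm. For constant $k$ this takes polynomial time. The expected squared errors are $O(d^k/n)$, so the check passes with probability $1-o(1)$ when $n\ge d^{k+1}$.

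For $k$ large enough, independently of $d$, passing implies $\sup_\Theta|L-L_{\rm pop}|\le\epsilon^2$. To see this, take any sequence of passing datasets with $k\to\infty$, and any models in $\Theta$. Along a subsequence, the population laws of the margins converge to a possibly degenerate Gaussian. Every moment of the empirical margins converges to the corresponding moment of that Gaussian. By the method of moments and uniform integrability, $L-L_{\rm pop}\to0$.

It is therefore sound to output the bound on $\mathbf W$ from Proposition 3 when the check passes, and $\mathbf V$ otherwise.
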